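# Slow Tails in System Level Synthesis: Power-Law Responses from Input Constraints and Integrator Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust MPC based on system level synthesis rejects each disturbance with its own linear quadratic regulator, whose weights depend on the response it produces. This paper asks how fast the resulting optimal controller forgets a disturbance. We study the long-horizon limit for controllable time-invariant plants with strictly feasible symmetric constraints and full-dimensional ellipsoidal disturbances. The response decays exponentially if the binding constraints have no zeros on the unit circle. Suppose instead that the state matrix is invertible, only input constraints bind, and the part of the plant that the remaining inputs cannot control has a nontrivial Jordan block on the unit circle. Then the decay is never exponential, and no time-invariant linear controller of finite order is optimal. If all unit-circle blocks of that part have size $m\ge2$, the response at lag $\ell$ is of order $\ell^{-m}$ in logarithmic mean square. If, moreover, the plant has one input and its only unit-circle poles form a double integrator, the response approaches a logarithmic spiral. The feedback on position and velocity is then asymptotic to $-5/\ell^2$ and $-5/\ell$, regardless of the weights, the ellipsoid and the bound.

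## 1. Introduction

Robust model predictive control (MPC) becomes less conservative when the feedback is optimized together with the nominal trajectory. Disturbance feedback (Goulart et al., 2006) and system level synthesis (SLS) (Anderson et al., 2019) make this optimization convex. Building on Messerer and Diehl (2021), Leeman et al. (2024) solve it for ellipsoidal disturbances with one Riccati recursion per disturbance time $j$. In that recursion, a constraint with normal $g$ and multiplier $\mu_k$ receives the weight

$$\eta_{k,j}=\frac{\mu_k}{2\|g^\top\Phi_{k,j}\|_2},$$

where $\Phi_{k,j}$ is the response at time $k$. The weight grows as the response shrinks. An input at its limit therefore becomes more expensive the less it is used, and the usual stability theory of the linear quadratic regulator (LQR) does not apply. How fast does the optimal response decay, and what happens to the gains $K_{k,j}$ as the disturbance ages?

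The answer decides whether the response can be truncated. Suboptimality certificates for finite impulse response (FIR) approximations in SLS rely on exponential decay (Anderson et al., 2019), and those of Fisher et al. (2022) assume a rational optimum. Zhou and Matias (2026) prove uniform exponential decay for networked LQR, without inequality constraints.

The closest constrained results concern mixed $\mathcal H_2/\ell_1$ control. There, optimal single-input single-output closed loops are FIR under the usual exclusion of unit-circle zeros (Voulgaris, 1995; Salapaka et al., 1997). In pure $\ell_1$ control, such zeros are known to cause difficulties (Vidyasagar, 1991), and optimal state feedback can have arbitrarily high order (Diaz-Bobillo and Dahleh, 1992). Logarithmic spirals occur in Fuller's problem with two-dimensional control, where they reach the origin in finite time (Zelikin and Borisov, 1994). We are not aware of a decay law for robustly constrained SLS.

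#### Contribution

We identify the long-horizon limit of the SLS problem for a controllable time-invariant plant (Section 2). Its solution has the following properties.

- It decays exponentially if the binding constraints have no unit-circle zeros, and at least polynomially otherwise (Theorem 1).
- If $A$ is invertible and only input constraints bind, a unit-circle zero of order at least two excludes exponential decay. If all unit-circle zeros have the same order $m\ge2$, the mean-square exponent is exactly $m$ (Theorem 2).
- If, in addition, there is one input and the only unit-circle poles form a double integrator, the response, the Riccati weights and the feedback law have explicit asymptotics (Theorem 3).

The lower bound holds for every plant in its class. It comes from the property that makes the solver of Leeman et al. (2024) fast: all directions of the disturbance ellipsoid share one Riccati recursion. The proofs also use two classical techniques, hole filling (Widman, 1971) and weighted energy estimates (Agmon, 1982).

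#### Notation

We write $(a,b)$ for stacked vectors or matrices, $\|\cdot\|$ for the Euclidean or Frobenius norm, $\wedge$ for the exterior product and $\mathrm i$ for the imaginary unit. The forward shift is $(\sigma a)_\ell=a_{\ell+1}$, and $\Delta=\sigma-1$, $\nabla=1-\sigma^{-1}$. Constants $c,C>0$ and $\theta,\gamma\in(0,1)$ depend only on the problem data and may change between occurrences.

## 2. Problem setup & stationary SLS

Consider the system and constraints

$$x_{k+1}=Ax_k+Bu_k+Ew_k,\qquad |g_i^\top(x_k,u_k)|\le b_i,\quad i=1,\dots,n_c,\tag{1}$$

with $x_k,w_k\in\mathbb R^n$, $u_k\in\mathbb R^{n_u}$ and $\|w_k\|\le1$. For weights $Q,R,Q_f\succ0$, let $\|(X,U)\|_W^2=\|Q^{1/2}X\|^2+\|R^{1/2}U\|^2$.

We take $x_0=0$ and impose no terminal constraint. The optimal nominal trajectory is then zero, and the unsmoothed problem of Leeman et al. (2024) reads

$$\begin{aligned}\min\quad&\sum_{j=0}^{N-1}\Big(\|Q_f^{1/2}\Phi^x_{N,j}\|^2+\sum_{k=j+1}^{N-1}\|\Phi_{k,j}\|_W^2\Big)\\ \text{s.t.}\quad&\Phi^x_{j+1,j}=E,\qquad \Phi^x_{k+1,j}=A\Phi^x_{k,j}+B\Phi^u_{k,j},\\&\sum_{j<k}\|g_i^\top\Phi_{k,j}\|\le b_i\quad\text{for all }i\text{ and }k<N,\end{aligned}\tag{2}$$

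where $\Phi_{k,j}=(\Phi^x_{k,j},\Phi^u_{k,j})$.

Its stationary counterpart depends only on the lag $\ell=k-j-1$. A *response* is a sequence $\Phi_\ell=(X_\ell,U_\ell)$ with $X_0=E$ and $X_{\ell+1}=AX_\ell+BU_\ell$. Over square-summable responses, we solve

$$\min\ H(\Phi)=\sum_{\ell\ge0}\|\Phi_\ell\|_W^2\qquad\text{s.t.}\qquad\sum_{\ell\ge0}\|g_i^\top\Phi_\ell\|\le b_i\quad\text{for all }i.\tag{3}$$

The following assumption holds throughout.

**Assumption 1.** The pair $(A,B)$ is controllable, $E$ is invertible, and some square-summable response satisfies all constraints of (3) strictly.

The feasible set is closed and convex in $\ell_2$. Hence (3) has a unique solution, denoted by $\Phi$ from now on, and

$$H(\Phi')-H(\Phi)\ge H(\Phi'-\Phi)\quad\text{for all feasible }\Phi'.\tag{4}$$

**Proposition 1.** The solution $\Phi^N$ of (2) satisfies

$$\lim_{N\to\infty}\frac1N\sum_{j<k<N}\|\Phi^N_{k,j}-\Phi_{k-j-1}\|_W^2=0.$$

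*Proof.* Let $\Psi^j_\ell=\Phi^N_{j+1+\ell,j}$ if $j+1+\ell<N$, and $\Psi^j_\ell=0$ otherwise. The choice $\Phi_{k,j}=\Phi_{k-j-1}$ is feasible in (2), so $\frac1N\sum_jH(\Psi^j)\le H(\Phi)+C/N$.

The mean $\bar\Psi=\frac1N\sum_j\Psi^j$ is therefore bounded in $\ell_2$. Averaging the constraints of (2) over $k$ shows that it satisfies the inequalities in (3). It satisfies the initial condition and each dynamics equation up to a single summand, of size $O(N^{-1/2})$. Every weak limit point is thus feasible with cost at most $H(\Phi)$, so $\bar\Psi$ converges weakly to $\Phi$. Expanding the squares in $\frac1N\sum_jH(\Psi^j-\Phi)$ gives the claim. $\square$

By Lagrange duality under Slater's condition (Luenberger, 1969, Sec. 8.3), there are $\mu_i\ge0$ such that $\Phi$ minimizes $H(\Phi)+\sum_{i,\ell}\mu_i\|g_i^\top\Phi_\ell\|$ among the responses for which all sums in (3) are finite. We fix such multipliers and call constraint $i$ *binding* if $\mu_i>0$. We measure decay by the tails

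$$H_L=\sum_{\ell\ge L}\|\Phi_\ell\|_W^2,\qquad T_L=H_L+\sum_{\ell\ge L}\sum_i\mu_i\|g_i^\top\Phi_\ell\|.$$

Let $G$ collect the binding rows $g_i^\top$. A *unit-circle zero of order $k$* is an elementary divisor $(s-\alpha)^k$, with $|\alpha|=1$, of the pencil

$$\begin{bmatrix}[\,sI-A,\ -B\,]\\ G\end{bmatrix}.\tag{5}$$

If such zeros exist, $m_-$ and $m_+$ denote their smallest and largest order.

## 3. Decay of the optimal response

We first bound the tail from above by comparison with a response that is cut off. We then use the optimality conditions to bound it from below.

### 3.1 Upper bound

**Lemma 1.** There is $h_0$ such that, for all $L\ge0$ and $h\ge h_0$,

$$T_{L+h}\le\theta T_L+Ch^{1/2-m_-}\sqrt{H_L}.\tag{6}$$

The last term is absent if there are no unit-circle zeros.

*Proof.* **Step 1: scalar components.** A *filter* of a sequence is its image under a polynomial matrix in $\sigma$. By controllability, there is a unimodular $V(s)$ with $[sI-A,-B]V=[I,0]$ (Kailath, 1980). Let $M$ consist of the last $n_u$ columns of $V$. Then $\Phi=M(\sigma)\zeta$ for a filter $\zeta$ of $\Phi$, and $M(\sigma)\tilde\zeta$ obeys the dynamics for every $\tilde\zeta$.

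The matrix $GM$ has the same elementary divisors as (5). After a unimodular change of $\zeta$, it equals a unimodular matrix times its Smith form. Thus $\Phi=\sum_aM_a(\sigma)\zeta^a$, where each column $M_a$ and row sequence $\zeta^a$ come with a polynomial $d_a$, possibly zero, such that

- $\zeta^a$ is a filter of $\Phi$;
- $d_a(\sigma)\zeta^a$ is a filter of $G\Phi$;
- $GM_a$ is a polynomial multiple of $d_a$.

Factor each nonconstant $d_a$ over $\mathbb C$ into coprime powers $d_{a,\alpha}$, and split $\zeta^a$ using a Bézout identity $1=\sum_\alpha c_\alpha d_a/d_{a,\alpha}$. Pairing each summand with $M_a$ and $d_{a,\alpha}$ preserves the three properties. We may therefore assume that each $d_a$ is $0$, $1$, or an elementary divisor $(s-\alpha)^k$.

**Step 2: cutting off one component.** Let $r\ge1$ bound all degrees above, let $h\ge16r$, and set $\omega=T_L-T_{L+h}$. We drop the index $a$. On $I=[L,L+3h/4]$ we have $\|\zeta\|_{\ell_2(I)}^2+\|d(\sigma)\zeta\|_{\ell_1(I)}\le C\omega$. We construct an exponentially decaying $\tilde\zeta$ that equals $\zeta$ up to index $L+r$ and satisfies

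$$\sum_{\ell\ge L}\big(\|\tilde\zeta_\ell\|^2+\|(d(\sigma)\tilde\zeta)_\ell\|\big)\le C\big(\omega+\gamma^hT_L+h^{1/2-m_-}\sqrt{H_L}\big).\tag{7}$$

*Case $d\in\{0,1\}$.* Set $\tilde\zeta$ to zero after $L+r$.

*Case $|\alpha|<1$.* Continue after $L+r$ with the stable recursion $d(\sigma)\tilde\zeta=0$. The added energy is bounded by $C$ times that of the last $k$ retained values.

*Case $|\alpha|>1$.* Since $\zeta$ is bounded, $\|\zeta_\ell\|\le C\sum_{t\ge\ell}\gamma^{t-\ell}\|(d(\sigma)\zeta)_t\|$. Hence $\|\zeta_\ell\|\le C(\omega+\gamma^hT_L)$ for $L\le\ell\le L+r$, and we again set $\tilde\zeta$ to zero after $L+r$.

*Case $|\alpha|=1$.* Multiplying by $\alpha^{-\ell}$, we may assume $d(\sigma)=\Delta^k$. Take $\tilde\zeta=\chi\zeta$, where $\chi=1$ up to $L+h/4$, $\chi=0$ from $L+h/2$ on, and $|\Delta^j\chi|\le Ch^{-j}$. For $j\le k$,

$$h^{j-k}\|\Delta^j\zeta\|_{\ell_1([L,L+h/2+k])}\le C\big(\|\Delta^k\zeta\|_{\ell_1(I)}+h^{-k}\|\zeta\|_{\ell_1(I)}\big).$$

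To see this, subtract the polynomial of degree less than $k$ that matches the first $k$ values of $\zeta$ on $I$. Bound the remainder by repeated summation and the polynomial by equivalence of norms. The Leibniz rule and $\|\zeta\|_{\ell_1(I)}\le C\sqrt{hH_L}$ now give (7), since $k\ge m_-$. Only this case needs the last term of (7).

**Step 3: comparison.** The real part of $\sum_aM_a(\sigma)\tilde\zeta^a$ is an exponentially decaying response that equals $\Phi$ up to lag $L$. Since $\Phi$ minimizes the Lagrangian, $T_L$ is at most the right-hand side of (7), with a larger $C$. Choose $h_0$ with $C\gamma^{h_0}\le1/2$, substitute $\omega=T_L-T_{L+h}$, and rearrange. $\square$

**Theorem 1.** Let Assumption 1 hold. If there are no unit-circle zeros, then $T_L\le C\theta^L$. Otherwise, $T_L\le CL^{1-2m_-}$ for $L\ge1$.

*Proof.* In the first case, iterate (6) with $h=h_0$.

In the second case, let $m=m_-$ and $\tau_L=L^{2m-1}T_L$. Choose $\vartheta>0$ with $\theta'=\theta(1+2\vartheta)^{2m-1}<1$, and let $L_{s+1}=L_s+\lceil\vartheta L_s\rceil$ with $L_0$ large. Then (6) gives

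$$\tau_{L_{s+1}}\le\theta'\tau_{L_s}+C\big(L_s^{2m-1}H_{L_s}\big)^{1/2}.\tag{8}$$

The last term is at most $C\sqrt{\tau_{L_s}}$, so $\tau$ is bounded on the grid. Monotonicity of $T_L$ extends the bound to all $L$. $\square$

### 3.2 KKT conditions and Riccati weights

**Assumption 2.** The matrix $A$ is invertible, and every binding constraint involves only the input.

Under this assumption we regard the binding $g_i$ as vectors in $\mathbb R^{n_u}$, and $i$ ranges over the binding constraints. Let $B_{\mathrm f}$ be the restriction of $B$ to their common kernel. Eliminating the constrained inputs from (5) shows that the unit-circle zeros are the unit-circle Jordan blocks of the uncontrollable part of $(A,B_{\mathrm f})$. If the binding $g_i$ span $\mathbb R^{n_u}$, they are simply the unit-circle Jordan blocks of $A$.

As in Leeman et al. (2024), define the weights $\eta_{\ell,i}$, and from them the matrices $\Gamma_\ell$:

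$$\eta_{\ell,i}=\frac{\mu_i}{2\|g_i^\top U_\ell\|}\in(0,\infty],\qquad\Gamma_\ell=\Big(R+\sum_i\eta_{\ell,i}g_ig_i^\top\Big)^{-1}.$$

Infinite weights are understood as limits. Note that $\Gamma_\ell R\Gamma_\ell\preceq\Gamma_\ell$ and $g_i^\top\Gamma_\ell g_i\le1/\eta_{\ell,i}$.

**Lemma 2.** Under Assumptions 1 and 2, there are a bounded sequence of invertible matrices $P_\ell$ and subgradients $\lambda_{\ell,i}$ of the Euclidean norm at $g_i^\top U_\ell$ such that

$$P_\ell=QX_\ell+A^\top P_{\ell+1},\qquad RU_\ell+B^\top P_{\ell+1}+\tfrac12\sum_i\mu_ig_i\lambda_{\ell,i}=0.\tag{9}$$

Moreover, $U_\ell=-\Gamma_\ell B^\top P_{\ell+1}$. For $w\in\mathbb R^n$ and $(x,u,p)=(Xw,Uw,Pw)$,

$$e_L^2:=p_L^\top x_L=\sum_{\ell\ge L}\big(x_\ell^\top Qx_\ell+p_{\ell+1}^\top B\Gamma_\ell B^\top p_{\ell+1}\big)\tag{10}$$

satisfies $\sum_{\ell\ge L}\|(x_\ell,u_\ell)\|_W^2\le e_L^2\le T_L\|w\|^2$.

*Proof.* Each initial segment of $\Phi$ minimizes the truncated Lagrangian with its final state fixed. This is a finite convex problem with affine constraints, so (9) holds on the segment.

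By (9), $B^\top P_{\ell+1}$ and $A^\top P_{\ell+1}-P_\ell$ are bounded independently of the segment. So is $B^\top(A^\top)^tP_\ell$ for $0\le t<n\le\ell$. Controllability then bounds $P_\ell$, and a diagonal subsequence gives (9) for all $\ell$.

Projecting the second equation in (9) onto the common kernel of those $g_i^\top$ with $\eta_{\ell,i}=\infty$ gives the formula for $U_\ell$. Equation (10) follows by telescoping, since $p_\ell^\top x_\ell\to0$. Its lower bound follows from $\Gamma_\ell R\Gamma_\ell\preceq\Gamma_\ell$. As a quadratic form in $w$, it is nonnegative with trace $(H_L+T_L)/2$, which gives the upper bound.

Finally, suppose $p_L=0$. Then $x_L=0$ by (10). If $L\ge1$, it follows that $u_{L-1}=0$, then $x_{L-1}=0$ because $A$ is invertible, and then $p_{L-1}=0$. By induction $Ew=0$, so $w=0$. $\square$

### 3.3 Lower bound

If the response decayed quickly, the weights would grow so fast that the feedback is essentially switched off. The costate of a Jordan block would then grow in some disturbance direction, whereas $P_\ell$ is bounded in all of them. We make this precise with a volume argument.

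**Lemma 3.** Let Assumptions 1 and 2 hold with $m=m_+\ge2$. If $\tau_L=L^{2m-1}T_L$ is bounded, then

$$\liminf_{S\to\infty}\frac1S\sum_{s=0}^{S}\tau_{2^s}>0.$$

*Proof.* Let $\mathcal N$ be the largest $A^\top$-invariant subspace of $\ker B_{\mathrm f}^\top$ on which all eigenvalues have modulus one. On $\mathcal N$, the Jordan decomposition gives $A^{-\top}=Oe^F$. Here $O$ and $F$ commute, $F^m=0\ne F$, and $O$ is an isometry for a suitable Euclidean norm $|\cdot|$. Define

$$|q|_L=\sum_{k=0}^{m-1}L^k|F^kq|.$$

These norms increase with $L$, and for integers $t$,

$$|q|_L\le CL^{m-1}|q|,\qquad |(A^\top)^tq|_L\le e^{|t|/L}|q|_L.$$

Fix a linear projection onto $\mathcal N$. For $(x,u,p)$ as in Lemma 2, use it to split $p_\ell=q_\ell+\delta_\ell$ with $q_\ell\in\mathcal N$. By (9),

$$q_{\ell+1}=A^{-\top}q_\ell+O(\|x_\ell\|+\|\delta_\ell\|).\tag{11}$$

Set

$$\epsilon_L^2=L^{-1/2}+\sup_{t\ge1}\ \min(t/L,L/t)^{1/2}\,\tau_t,$$

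$$a_L=\epsilon_LL^{1/2-m}|q_L|_L,\qquad D_L^2=e_L^2+\sum_{\ell\ge L}\|\delta_\ell\|^2.$$

The sequence $\epsilon_L$ is bounded and changes by a factor of at most $(L'/L)^{1/4}$ between $L$ and $L'\ge L$. All constants below are independent of $w$.

**Step 1: two estimates.** On $\mathbb R^n/\mathcal N$, the class of $p_\ell$ evolves under $A^{-\top}$ with forcing $O(\|x_\ell\|)$. By (9), the output $B_{\mathrm f}^\top A^{-\top}p_\ell$ is $O(\|(x_\ell,u_\ell)\|)$. By maximality of $\mathcal N$, this quotient system has no unobservable mode on the unit circle. Output injection thus turns it into a recursion without unit-circle eigenvalues and with forcing $O(\|(x_\ell,u_\ell)\|)$. As $p$ is bounded, we can solve the stable part forward and the unstable part backward. This gives

$$\sum_{\ell\ge L}\|\delta_\ell\|^2\le C(e_L^2+\|\delta_L\|^2),\qquad\|\delta_L\|\le CL^{1/2-m}\|w\|,\tag{12}$$

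where the second bound uses $\|\Phi_\ell\|=O(\ell^{1/2-m})$.

Next, let $\pi_\ell=(A^{-\top})^{\ell-L}q_L$ for $\ell\ge L$. Then $\|\pi_\ell\|\le C(\ell/L)^{m-1}|q_L|_L$, so $\pi_\ell^\top x_\ell\to0$. Telescoping gives

$$q_L^\top x_L=\sum_{\ell\ge L}\pi_{\ell+1}^\top B\Gamma_\ell B^\top p_{\ell+1}.$$

Since $B^\top\pi_{\ell+1}$ lies in the span of the $g_i$, and $g_i^\top\Gamma_\ell g_i\le C(T_\ell-T_{\ell+1})$,

$$\sum_{\ell\ge L}\pi_{\ell+1}^\top B\Gamma_\ell B^\top\pi_{\ell+1}\le C|q_L|_L^2\sum_{s\ge0}2^{s(2m-2)}T_{2^sL}\le Ca_L^2.$$

The Cauchy–Schwarz inequality and (10) yield

$$e_L^2\le Ca_Le_L+\|\delta_L\|\,\|x_L\|.\tag{13}$$

**Step 2: a subspace of slow solutions.** By (12) and (13),

$$D_L^2\le C(a_L^2+\|\delta_L\|^2+\|x_L\|^2)\le C(a_L^2+D_L^2-D_{L+1}^2).$$

Hence $D_{L+1}\le\theta D_L+a_L$. If $\delta_L=0$, then (12) and (13) also give $D_L\le C_0a_L$.

Let $C_1=\max\{C_0,2/(1-\theta)\}$, take $L_0$ large, and put $\mathcal W=P_{L_0}^{-1}\mathcal N$. We claim that

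$$D_L\le C_1a_L\qquad\text{for all }w\in\mathcal W,\ L\ge L_0.\tag{14}$$

This holds at $L_0$. If it holds at $L$, then (11) gives

$$|q_{L+1}|_{L+1}\ge e^{-1/L}|q_L|_L-CL^{m-1}D_L\ge(1-CL^{-1/2})|q_L|_L.$$

For large $L_0$, this implies $a_{L+1}\ge\frac{1+\theta}2a_L$. Therefore $D_{L+1}\le(\theta C_1+1)a_L\le C_1a_{L+1}$, which proves (14). The same estimate shows that the map $\mathcal Q_L:w\mapsto q_L$ is an isomorphism from $\mathcal W$ to $\mathcal N$ for all $L\ge L_0$.

**Step 3: volume shrinks at most at rate $\epsilon_L$.** For $0\le t\le\vartheta L$ with $\vartheta\le1$, summing (11) gives

$$|(A^\top)^tq_{L+t}-q_L|_L\le C\sqrt\vartheta\,L^{m-1/2}D_L.\tag{15}$$

By (14), the right-hand side is at most $C\sqrt\vartheta\,\epsilon_L|q_L|_L$ on $\mathcal W$. Fix $\vartheta$ so that this coefficient never exceeds $1/2$. Since $A^\top$ preserves volume on $\mathcal N$, we obtain $|\det\mathcal Q_{L+t}|\ge e^{-C\epsilon_L}|\det\mathcal Q_L|$ in fixed bases. A bounded number of such steps covers each large dyadic interval, so

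$$|\det\mathcal Q_{2^S}|\ge c\exp\Big(-C\sum_{s\le S}\epsilon_{2^s}\Big).\tag{16}$$

**Step 4: volume must shrink.** Let $\|w\|\le1$. Lemma 2 and (12) give $L^{m-1/2}D_L\le C$. Since $q$ is bounded, (15) with $\vartheta=1$ shows that the polynomial $t\mapsto e^{tF}q_L$ is uniformly bounded on $\{0,\dots,L\}$. Its coefficients therefore satisfy $|q_L|\le C$ and $|Fq_L|\le C/L$. As $F\ne0$, we conclude that $|\det\mathcal Q_L|\le C/L$.

Comparison with (16) gives $\sum_{s\le S}\epsilon_{2^s}\ge cS$ for large $S$, and hence $\sum_{s\le S}\epsilon_{2^s}^2\ge cS$. Monotonicity of $T_L$ implies

$$\epsilon_{2^s}^2\le2^{-s/2}+C\sum_{s'\ge0}2^{-|s-s'|/2}\tau_{2^{s'}}.$$

Summing over $s\le S$ and using boundedness of $\tau$ gives $cS\le C+C\sum_{s\le S}\tau_{2^s}$. $\square$

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $m_+\ge2$. Then

$$\limsup_{L\to\infty}L^{2m_+-1}T_L>0.$$

In particular, $\Phi$ does not decay exponentially, and no time-invariant linear controller of finite order solves (3). If moreover $m_-=m_+=m$, then for all large $L$,

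$$c\log L\le\sum_{\ell=1}^{L}\ell^{2m-1}\|\Phi_\ell\|^2\le C\log L.\tag{17}$$

*Proof.* If $L^{2m_+-1}T_L$ is unbounded, the first claim is clear. Otherwise it follows from Lemma 3. A controller of finite order has a rational response, and a square-summable rational response decays exponentially.

Now let $m_-=m_+=m$. By Theorem 1, $\tau_L=L^{2m-1}T_L$ and $\hat\tau_L=L^{2m-1}H_L$ are bounded. Since $T$ and $H$ are monotone, the sum of either sequence over a geometric grid up to $L$ is comparable, up to an additive constant, to its sum over all $t\le L$ with weights $1/t$.

Lemma 3 thus gives $\sum_{s\le S}\tau_{L_s}\ge cS$ on the grid of (8). Summing (8) gives $\sum_{s\le S}\sqrt{\hat\tau_{L_s}}\ge cS$, so $\sum_{s\le S}\hat\tau_{L_s}\ge cS$. Hence $\sum_{t\le L}t^{2m-2}H_t$ is of order $\log L$. Exchanging the order of summation, this sum is comparable to

$$\sum_{\ell=1}^L\ell^{2m-1}\|\Phi_\ell\|^2+L^{2m-1}H_{L+1}.$$

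The last term is bounded, which proves (17). $\square$

**Remark 3.1.** Estimate (17) is what the pointwise law $\|\Phi_\ell\|\asymp\ell^{-m}$ would give. Its proof uses that the same $\Gamma_\ell$ serves every $w$. For box disturbances, each column of the response has its own weights, and the argument does not apply.

## 4. Universal gains for a double integrator

For one constrained input and one rigid-body mode, the tail can be found exactly.

**Assumption 3.** There is one input, and the only binding constraint is $|u|\le b$, with multiplier $\mu>0$. The matrix $A$ is invertible, has the eigenvalue $1$ with algebraic multiplicity two, and has no other eigenvalue on the unit circle.

By controllability, $m_-=m_+=2$. We can choose state coordinates in which $X_\ell=(y_\ell,v_\ell,\xi_\ell)$ and

$$y_{\ell+1}=y_\ell+v_\ell,\qquad v_{\ell+1}=v_\ell+U_\ell,\qquad\xi_{\ell+1}=A_h\xi_\ell+B_hU_\ell,\tag{18}$$

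where $A_h$ may have both stable and unstable eigenvalues. The position $y_\ell$, velocity $v_\ell$ and input $U_\ell$ are rows in $\mathbb R^n$. Let $\kappa=Q_{11}$ be the position weight in these coordinates, and let $\nu=\mu/(2\kappa)$.

**Theorem 3.** Under Assumptions 1 and 3, as $\ell\to\infty$,

$$\eta_\ell=\Big(\frac{\kappa}{10}+o(1)\Big)\ell^4,\qquad U_\ell=-\frac5{\ell^2}\,y_\ell-\frac5\ell\,v_\ell+o(\ell^{-4}).\tag{19}$$

More precisely, there are real-linear isometries $\iota_L:\mathbb C\to\mathbb R^n$ such that, as $L\to\infty$ and uniformly for $t=\ell/L$ in compact subsets of $(0,\infty)$,

$$\begin{aligned}L^2y_\ell&=\nu\,\iota_L\big((1+\mathrm i)\,t^{-2+\mathrm i}\big)+o(1),\\L^3v_\ell&=-\nu\,\iota_L\big((3+\mathrm i)\,t^{-3+\mathrm i}\big)+o(1),\\L^4U_\ell&=10\nu\,\iota_L\big(t^{-4+\mathrm i}\big)+o(1).\end{aligned}\tag{20}$$

We prove this by rescaling the KKT conditions, classifying all possible limits, and showing that only the spiral can occur.

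### 4.1 Rescaled KKT conditions

Let $\lambda_\ell$ be the subgradient in (9), and let $\rho_\ell=\|U_\ell\|/\nu$. Then

$$U_\ell=\nu\rho_\ell\lambda_\ell,\qquad\|\lambda_\ell\|\le1,\qquad\rho_\ell(1-\|\lambda_\ell\|^2)=0.$$

Theorem 1 gives $\sum_{\ell\ge L}\rho_\ell=O(L^{-3})$. Summing (18) from infinity gives $v_\ell=O(\ell^{-3})$ and $y_\ell=O(\ell^{-2})$.

Extend all sequences by zero to negative lags. We write $\simeq$ for equality up to a bounded term that decays exponentially as $\ell\to+\infty$. A rational function of $\sigma$ without unit-circle poles acts as a two-sided convolution with exponentially decaying kernel, and it preserves $\simeq$.

The function $\mathcal G(s)=(s-1)^2(sI-A)^{-1}B$ is of this kind. By (18), $X\simeq\mathcal G(\sigma)y$ and $\xi_\ell=O(\ell^{-3})$. Applying $\mathcal G(\sigma^{-1})^\top$ to the costate equation gives $\nabla^2B^\top\sigma P\simeq\mathcal G(\sigma^{-1})^\top QX$. The second equation in (9) then yields

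$$\nu\nabla^2\lambda\simeq-\mathcal M(\sigma)y,\qquad\nabla^2\Delta^2\lambda\simeq-\mathcal M(\sigma)(\rho\lambda),\tag{21}$$

where

$$\kappa\mathcal M(s)=R(s-1)^2(s^{-1}-1)^2+\mathcal G(s^{-1})^\top Q\mathcal G(s).$$

The function $\mathcal M$ is positive on the unit circle, and $\mathcal M(1)=1$.

By (21), $\Delta^k\lambda_\ell=O(\ell^{-k})$ for $k=2,3$. The same bound for $k=1$ follows because $\lambda$ is bounded. By the Arzelà–Ascoli theorem and weak compactness of measures, every sequence $L\to\infty$ has a subsequence along which

- $L^k\Delta^k\lambda_{\lfloor tL\rfloor}\to\Lambda^{(k)}(t)$ locally uniformly on $(0,\infty)$, for $k\le2$;
- the measures with mass $L^3\rho_\ell$ at $\ell/L$ converge vaguely on $(0,\infty)$ to a measure $\varrho\ge0$.

We call such a limit a *profile*. By (21), $L^2y_{\lfloor tL\rfloor}\to-\nu\Lambda''(t)$, and in the sense of distributions

$$\Lambda''''=-\varrho\Lambda,\qquad\|\Lambda\|\le1,\qquad(1-\|\Lambda\|^2)\varrho=0.\tag{22}$$

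Moreover, $\|\Lambda^{(k)}(t)\|\le Ct^{-k}$ for $k\le3$, and $\varrho[t,\infty)\le Ct^{-3}$.

### 4.2 Classification of profiles

**Lemma 4.** For every profile there is $t_0\ge0$ such that $\Lambda$ is a polynomial of degree at most three on $(0,t_0]$. On $(t_0,\infty)$, it is either constant or equal to $\iota((t+a)^{\mathrm i})$, for an isometry $\iota:\mathbb C\to\mathbb R^n$ and some $a\ge-t_0$.

*Proof.* Let $f=\|\Lambda\|^2$ and $\mathcal Z=\{t>0:f(t)=1\}$. The set $\mathcal Z$ supports $\varrho$, and $\Lambda\cdot\Lambda'=0$ on it. By (22), the energy $\frac12\|\Lambda''\|^2-\Lambda'\cdot\Lambda'''$ and the angular momentum $\Lambda\wedge\Lambda'''-\Lambda'\wedge\Lambda''$ have zero derivative. Both vanish at infinity, so almost everywhere

$$\|\Lambda''\|^2=2\Lambda'\cdot\Lambda''',\qquad\Lambda\wedge\Lambda'''=\Lambda'\wedge\Lambda''.\tag{23}$$

Differentiating $f$ four times now gives

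$$f''''=10\|\Lambda''\|^2-2\varrho.\tag{24}$$

On each component of the complement of $\mathcal Z$, the function $\Lambda$ is a cubic. Suppose such a component has both endpoints in $\mathcal Z$. Then $1-f$ and its derivative vanish at both ends, and (24) gives

$$\int(f'')^2=-\int(1-f)f''''\le0.$$

This forces $f=1$ on the component, a contradiction. On an unbounded component, $\Lambda$ is a bounded cubic and hence constant, which by continuity requires $\mathcal Z=\emptyset$. Thus either $\Lambda$ is constant or $\mathcal Z$ is a half-line starting at some $t_0\ge0$.

On $(t_0,\infty)$, (24) gives $\varrho=5\|\Lambda''\|^2dt$, so $\Lambda$ solves an analytic differential equation. Suppose it is not constant there. By (23), $\Lambda\wedge\Lambda'\wedge\Lambda''=0$. On an interval where $\Lambda'\ne0$, we therefore have $\Lambda''\in\operatorname{span}(\Lambda,\Lambda')$, and $\Lambda$ stays in a fixed plane. By analyticity, this holds on all of $(t_0,\infty)$.

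Write $\Lambda=e^{\mathrm i\phi}$ in that plane, and let $\omega=\phi'$. Then (23) becomes

$$(\omega')^2+\omega^4=2\omega(\omega''-\omega^3),\qquad\omega''=2\omega^3.$$

Hence $(\omega')^2=\omega^4$, so $\omega=\pm1/(t+a)$ with $a\ge-t_0$. The sign and the phase are absorbed into $\iota$. $\square$

We call $\iota(t^{\mathrm i})$ on $(0,\infty)$ a *pure spiral*. It satisfies $t\|\Lambda'(t)\|\equiv1$. By Lemma 4, every other profile satisfies $t\|\Lambda'(t)\|\to0$ as $t\to0$.

### 4.3 Proof of Theorem 3

**Step 1: some profile ends in a spiral.** Suppose that every profile is eventually constant. Then $\varrho$ is zero or a single atom at $t_0>0$ of mass at most $Ct_0^{-3}$. Accordingly, $\Lambda''$ vanishes beyond $t_0$ and is $O(t_0^{-2})$ before it.

Let $\tau_L=L^3T_L$. Along a subsequence that defines the profile,

$$\limsup_L\tau_{\lfloor tL\rfloor}\le Ct^3\Big(\int_t^\infty\|\Lambda''\|^2+\varrho[t,\infty)\Big).$$

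Here we used that $v,\xi,U$ contribute only $O(L^{-5})$ to $H_L$, and that Theorem 1 controls distant lags uniformly. The right-hand side is zero for $t>t_0$ and at most $C(t/t_0)^3$ otherwise. Thus, for every $S$,

$$\limsup_{L\to\infty}\sum_{s=0}^{S-1}\tau_{2^sL}\le C,$$

with $C$ independent of $S$. The means of $\tau_{2^s}$ then tend to zero, contradicting Lemma 3.

**Step 2: every profile is a pure spiral.** Let $\psi_\ell=\ell\|\Delta\lambda_\ell\|$. The profile from Step 1 has $t\|\Lambda'(t)\|\to1$ as $t\to\infty$. So there are intervals $[L,L']$, with $L\to\infty$ and $L'/L\to\infty$, on which $\psi\ge1/2$.

Suppose $\psi_\ell<1/2$ infinitely often, and rescale at the first such index after each interval. We obtain a profile with $t\|\Lambda'(t)\|\ge1/2$ for $t<1$ and $\|\Lambda'(1)\|\le1/2$. The first property forces a pure spiral and the second excludes it. Hence $\psi_\ell\ge1/2$ for all large $\ell$, and every profile is a pure spiral.

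In particular, every profile has $\varrho=10t^{-4}dt$. This measure has no atoms, so $\rho_\ell$ and $\Delta^4\lambda_\ell$ are $o(\ell^{-3})$. For the same reason, the rescaled tail sums $L^3v_{\lfloor tL\rfloor}$ and $L^3\Delta^3\lambda_{\lfloor tL\rfloor}$ converge locally uniformly to $-\nu\Lambda'''$ and $\Lambda'''$. Choosing $\iota_L$ as a best fit to $\lambda_{\lfloor tL\rfloor}$ on $t\in[1,2]$ gives the first two lines of (20). It remains to show that $\ell^4\rho_\ell\to10$ pointwise.

**Step 3: a discrete version of (24).** Let $h_\ell=1-\|\lambda_\ell\|^2$ for $\ell\ge0$, and $h_\ell=0$ for $\ell<0$. Then $h\ge0$, $h\rho=0$ and $h_\ell\to0$.

Interpolate $\lambda_{\ell+t}-\lambda_\ell$ at $t=0,\pm1,\pm2$ by $\sum_{k=1}^4c_kt^k/k!$. By Step 2, $c_k=\ell^{-k}(\Lambda^{(k)}(1)+o(1))$ for $k\le3$ and a pure spiral $\Lambda$, while $c_4=o(\ell^{-3})$. Since fourth differences annihilate cubics,

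$$\nabla^2\Delta^2\|\lambda\|^2=2\lambda\cdot\nabla^2\Delta^2\lambda+8c_1\cdot c_3+6\|c_2\|^2+o(\ell^{-4}).$$

For a pure spiral, $8\Lambda'(1)\cdot\Lambda'''(1)+6\|\Lambda''(1)\|^2=20$. Moreover, for $|t|\le\ell/2$,

$$\rho_{\ell+t}\,\lambda_{\ell+t}\cdot\lambda_\ell=\rho_{\ell+t}\big(1+O(|t|/\ell)\big).$$

With (21) and $\rho_\ell=o(\ell^{-3})$, we obtain $\nabla^2\Delta^2h=2\mathcal M(\sigma)\rho-(20+o(1))\ell^{-4}$. Applying $\mathcal K=\mathcal M(\sigma)^{-1}$ gives

$$2\rho=\nabla^2\mathcal K\Delta^2h+\varphi,\qquad\varphi_\ell=(20+o(1))\ell^{-4}\quad(\ell\to+\infty).\tag{25}$$

**Step 4: $h_\ell=o(\ell^{-4})$.** For $\ell\in\mathbb Z$ and $\varepsilon>0$, let

$$\langle\ell\rangle=(\ell_0^2+\ell^2)^{1/2},\qquad\chi_\ell=(\langle\ell\rangle^{-1}+\varepsilon)^{-4}.$$

Uniformly in $\varepsilon$, we have $|\Delta^k\chi|\le C\chi\langle\ell\rangle^{-k}$ for $k\le2$, and $|\log(\chi_{\ell+t}/\chi_\ell)|\le4|t|/\ell_0$. Hence $\chi\mathcal K\chi^{-1}\to\mathcal K$ in the operator norm of $\ell_2(\mathbb Z)$ as $\ell_0\to\infty$. Since $\mathcal K\succeq cI$, we can fix $\ell_0$ so that $\chi\mathcal K\chi^{-1}$ is bounded and coercive, uniformly in $\varepsilon$.

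Let $N_k=\|\chi\langle\ell\rangle^{k-2}\Delta^kh\|_{\ell_2}$ for $k=0,1,2$. These are finite because $\chi$ is bounded and $\Delta^kh=O(\ell^{-k})$. Multiply (25) by $\chi^2h$, use $h\rho=0$, and sum by parts:

$$-\sum_\ell\chi_\ell^2\varphi_\ell h_\ell=\big\langle\Delta^2(\chi^2h),\mathcal K\Delta^2h\big\rangle\ge cN_2^2-C(N_0+N_1)N_2.$$

Another summation by parts gives $N_1^2\le CN_0(N_1+N_2)$. Young's inequality therefore yields

$$\sum_\ell\chi_\ell^2\varphi_\ell h_\ell\le CN_0^2=C\sum_\ell\chi_\ell^2\langle\ell\rangle^{-4}h_\ell^2.$$

Since $h_\ell\to0$, we have $\varphi_\ell-C\langle\ell\rangle^{-4}h_\ell\ge10\ell^{-4}$ beyond an index that does not depend on $\varepsilon$. Letting $\varepsilon\to0$ gives $\sum_\ell\ell^4h_\ell<\infty$, so $h_\ell=o(\ell^{-4})$.

Now (25) gives $\ell^4\rho_\ell\to10$. This proves the third line of (20) and, through $\eta_\ell=\kappa/\rho_\ell$, the first part of (19). The second part follows from (20) at $t=1$, since $10+5(1+\mathrm i)-5(3+\mathrm i)=0$. $\square$

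## 5. Example

For the double integrator itself, Theorem 3 covers every input bound at which the problem is feasible and the LQR is not.

Consider (18) without $\xi$, with any $Q,R\succ0$, any invertible $E=(y_0,v_0)$, and the single constraint $|u|\le b$. Let $b_{\mathrm{LQR}}$ be the value of $\sum_\ell\|U_\ell\|$ for the unconstrained LQR response.

**Corollary 1.** We have $b_{\mathrm{LQR}}>\|v_0\|$. Problem (3) is infeasible for $b\le\|v_0\|$ and is solved by the LQR for $b\ge b_{\mathrm{LQR}}$. For every $b$ in between, the gain $K_\ell=U_\ell X_\ell^{-1}$ exists for large $\ell$ and satisfies

$$K_\ell=-\Big[\frac{5+o(1)}{\ell^2},\ \frac{5+o(1)}{\ell}\Big].$$

For such $b$, the best feasible FIR response of length $L$ exceeds the optimal cost by $\Theta(L^{-3})$.

*Proof.* Every square-summable response has $\sum_\ell U_\ell=-v_0$, so $\sum_\ell\|U_\ell\|\ge\|v_0\|$. Equality would make all $U_\ell$ parallel to $v_0$. The nonzero component of $y_0$ orthogonal to $v_0$ would then never decay, so the inequality is strict.

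Conversely, apply the two pulses $U_0=-v_0-(y_0+v_0)/r$ and $U_r=(y_0+v_0)/r$. They give an FIR response whose input sum tends to $\|v_0\|$ as $r\to\infty$. Assumption 1 thus holds for $b>\|v_0\|$. If also $b<b_{\mathrm{LQR}}$, then $\mu>0$, and Theorem 3 applies. By (20), $\operatorname{diag}(\ell^2,\ell^3)X_\ell$ has a bounded inverse for large $\ell$, so (19) gives the gains.

By (4) and (20), every feasible response that vanishes from lag $L$ on loses at least

$$H_L=(1+o(1))\frac{\mu^2}{6\kappa L^3}.$$

For the upper bound, multiply $y$ by a smooth cutoff that falls from one to zero on $[L/2,L]$, and recover $v$ and $U$ by differencing. By (20), this changes the cost and the input sum by $O(L^{-3})$. A convex combination that puts weight $O(L^{-3})$ on a fixed, strictly feasible two-pulse response restores feasibility. $\square$

**Remark 5.1.** For a unit mass under zero-order hold, the gains correspond to the force $-5\,(\text{position})/t^2-5\,(\text{velocity})/t$, applied to the part of the state caused by a disturbance of age $t$. The sampling time also drops out.

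**Remark 5.2.** The results concern the unsmoothed problem, with $N\to\infty$ taken before $\ell\to\infty$. The solver of Leeman et al. (2024) adds a constant $\epsilon_\beta$ to $\|U_\ell\|^2$ under the square root, which caps the weights. By (20), the optimal $\|U_\ell\|^2$ falls below this constant at lags of order $\epsilon_\beta^{-1/8}$.

## 6. Conclusion

In the Riccati form of SLS, the weights depend on the response they produce. We have shown that this dependence can replace exponential decay by a power law. For invertible $A$, full-dimensional ellipsoidal disturbances and binding constraints on the input only, exponential decay fails whenever there is a unit-circle zero of order at least two. With a single input and a double integrator as the only unit-circle mode, the tail is a logarithmic spiral whose asymptotic feedback law is independent of the problem data.

We have not determined the exact rate when the unit-circle zeros are simple or have different orders. Lower bounds for binding state constraints and for polytopic disturbances are also not covered.

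## References

Agmon, S. (1982). *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*. Princeton University Press.

Anderson, J., Doyle, J.C., Low, S.H., and Matni, N. (2019). System level synthesis. *Annual Reviews in Control*, 47, 364–393.

Diaz-Bobillo, I.J. and Dahleh, M.A. (1992). State feedback $\ell_1$-optimal controllers can be dynamic. *Systems & Control Letters*, 19.

Fisher, M.W., Hug, G., and Dörfler, F. (2022). Approximation by simple poles – Part II: System level synthesis beyond finite impulse response. arXiv:2203.16765.

Goulart, P.J., Kerrigan, E.C., and Maciejowski, J.M. (2006). Optimization over state feedback policies for robust control with constraints. *Automatica*, 42(4), 523–533.

Kailath, T. (1980). *Linear Systems*. Prentice-Hall.

Leeman, A.P., Köhler, J., Messerer, F., Lahr, A., Diehl, M., and Zeilinger, M.N. (2024). Fast system level synthesis: Robust model predictive control using Riccati recursions. arXiv:2401.13762.

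Luenberger, D.G. (1969). *Optimization by Vector Space Methods*. Wiley.

Messerer, F. and Diehl, M. (2021). An efficient algorithm for tube-based robust nonlinear optimal control with optimal linear feedback. In *Proc. IEEE Conference on Decision and Control*.

Salapaka, M.V., Dahleh, M., and Voulgaris, P. (1997). Mixed objective control synthesis: Optimal $\ell_1/\mathcal H_2$ control. *SIAM Journal on Control and Optimization*, 35(5), 1672–1689.

Vidyasagar, M. (1991). Further results on the optimal rejection of persistent bounded disturbances. *IEEE Transactions on Automatic Control*, 36(6).

Voulgaris, P.G. (1995). Optimal $\mathcal H_2/\ell_1$ control via duality theory. *IEEE Transactions on Automatic Control*, 40(11).

Widman, K.-O. (1971). Hölder continuity of solutions of elliptic systems. *Manuscripta Mathematica*, 5, 299–308.

Zelikin, M.I. and Borisov, V.F. (1994). *Theory of Chattering Control*. Birkhäuser.

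Zhou, C. and Matias, J. (2026). Spatiotemporal response decay for near-optimal distributed LQR via system level synthesis. arXiv:2610.11699.
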